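# Removal of stress singularities by thickness control in the obstacle problem for a clamped three-layered plate

Claude

*Autonomous unpublished manuscript*

A clamped anisotropic three-layered Kirchhoff plate carries a load given by a finite measure and rests on a rigid obstacle, which lies strictly below the plate along the edge. A concentrated force makes the stresses unbounded for every continuous thickness of the exterior layers. We prove that, on a smooth domain, every interval $[e_{\min},e_{\max}]$ of positive length contains the values of a thickness with bounded stresses. The bound is a constant times the total force, reaction included, divided by $e_{\max}-e_{\min}$. The thickness belongs to $W^1_p$ for all $p<2$, and $p=2$ is in general impossible. For a compactly supported load of one sign, without obstacle or self-weight, the least maximal stress is determined up to constant factors by a truncated logarithmic potential. On polygons the corner singularities are removed as well, provided $e_{\max}/e_{\min}$ is large enough. The results are applied to the minimization of the weight and of the contact force under pointwise stress constraints.

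*Key words:* three-layered plate, obstacle, maximal stress, concentrated force, thickness control

## 1. Introduction

The strength of a plate is governed by its largest stress, which in Kirchhoff's theory is often infinite. The bending moments grow logarithmically under a concentrated force and like a power at a re-entrant corner. The reaction of an obstacle is a measure, and its singular part changes with the design.

Lovíšek (2002) sought the lightest three-layered plate above an obstacle under a bound on the maximal stress, and his loads include concentrated forces. He proved existence for Lipschitz thicknesses, with the maximum replaced by finitely many mean values. This leaves two questions. Is there any thickness with finite maximal stress, and how small can that stress be? What do the mean values say about the maximum?

Regularity theory gives bounded moments for a uniform isotropic plate on a smooth obstacle (Frehse, 1973; Caffarelli and Friedman, 1979; see Danielli and Haj Ali, 2022), with bounds that depend on the curvature of the obstacle. A single singularity at a known place can be removed by cylindrical anisotropy (Lekhnitskii, 1968) or by a modulus vanishing like a power at a notch (Ciavarella, 2024). Lipton (2002) treats stress constraints for graded composites by homogenization. For second order equations in the plane, Bishop (2002) and David and Mayboroda (2021) improve boundary behaviour by a bounded change of the conformal structure or of the coefficient. We know of no earlier result that bounds the stresses for an arbitrary measure by a small change of a scalar coefficient.

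We prove such a result for clamped plates on smooth domains. Theorem 1 gives a thickness, close to any prescribed Lipschitz one, whose maximal stress barely exceeds its largest local mean stress unless some small disc carries too large a force. Theorem 2 deduces the bound by the total force. It also shows that, for a load $f\geqslant0$ with compact support and with no obstacle or self-weight,

$$\inf_{e_{\min}\leqslant e\leqslant e_{\max}}\|\nabla^2u(e)\|_{L_\infty}\asymp\frac1{e_{\max}}\max_x\int\min\Big\{1+\log\frac{\operatorname{diam}\Omega}{|x-y|},\ \frac{e_{\max}}{e_{\max}-e_{\min}}\Big\}\,df(y)$$

Here the lower constant depends on the distance from the support to the edge. Theorem 3 treats polygons when the thickness ratio is large. Theorem 4 converts mean constraints into pointwise ones with arbitrarily small loss, for obstacles independent of the thickness and loads of bounded truncated potential. Theorem 5 gives optimal designs under the pointwise constraint when the forces are small enough. Theorem 6 shows that discontinuous thicknesses can be necessary even for a paraboloidal punch. Free or unilaterally supported edges are not considered.

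The mechanism is Kirchhoff's corner force. In a uniformly twisted plate, a step of the thickness on a quadrant balances a point force at its vertex. We place a similar angular pattern around every loaded point, and adapt it at every radius to the curvature that the plate has there.

Several tools come from elsewhere. Nonlinear constructions of bounded solutions, where linear ones fail, go back to Uchiyama (1982) and Bourgain and Brezis (2003). Maz'ya and McOwen (2011) follow mean gradients by a differential equation in $\log r$. Our pattern is a damping control in the sense of Jurdjevic and Quinn (1978). Lemma 4 follows the comparison scheme of Wang (2006), and Lemma 8 uses the hole filling idea of Widman (1971).

## 2. Basic relations

Let $\Omega\subset\mathbb R^2$ be a Lipschitz domain of diameter 1 and $d(x)=\operatorname{dist}(x,\partial\Omega)$. Functions from $V=H^2_0(\Omega)$ are extended by zero. Let $\mathbb C$ and $\mathbb Q$ be symmetric positive definite operators on the space $\mathbb S$ of symmetric $2\times2$ matrices.

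The distance between the midplanes of the exterior layers is constant. The stiffness is therefore linear in their thickness $e$, and the plate operator is

$$\mathcal A(e)v=\operatorname{div}\operatorname{div}(e\,\mathbb C\nabla^2v)\qquad\qquad L=\mathcal A(1)$$

The stress in these layers is a fixed linear function of the curvature $\kappa$. We measure its intensity by $|\kappa|=(\mathbb Q\kappa:\kappa)^{1/2}$. This covers the Norris and von Mises criteria. We omit the additional thickness-dependent factor used by Lovíšek (2002).

Fix $0<e_{\min}<e_{\max}$. A *thickness* is an upper semicontinuous function $e$ on $\Omega$ with $\inf e>0$ and $e\leqslant e_{\max}$. The load is $f_e=f+\omega e\,dx$, where $f$ is a finite signed measure on $\Omega$ and $\omega\in\mathbb R$ accounts for self-weight. The obstacle is $S+\gamma e$ with $\gamma\geqslant0$. Lovíšek's model has $\gamma=1/2$. We assume throughout:

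**(H0)** $S:\overline\Omega\to[-\infty,\infty)$ is upper semicontinuous, it is finite and continuous if $\gamma>0$, and $S+\gamma e_{\max}<0$ on $\partial\Omega$.

For $\gamma=0$ this admits point supports and the absence of an obstacle, and $e$ may then be merely measurable.

The **state problem** is to find $u(e)\in\mathcal K(e)=\{v\in V:\ v\geqslant S+\gamma e\text{ in }\Omega\}$ with

$$\langle\mathcal A(e)u(e)-f_e,\ v-u(e)\rangle\geqslant0\qquad\forall v\in\mathcal K(e)\tag{2.1}$$

By (H0), there are $w\in C_0^\infty(\Omega)$ and $c_S>0$ with $w\geqslant S+\gamma e_{\max}+c_S$. Hence (2.1) has a unique solution. The reaction $\mu(e)=\mathcal A(e)u(e)-f_e$ is a non-negative measure on the contact set.

Taking $v=w$ bounds $u(e)$ in $V\subset C^{1/2}(\overline\Omega)$. So all contact sets lie in one compact set $K\subset\Omega$, and testing with a cut-off function bounds $\mu(e)(\Omega)$. These bounds are uniform when $1/e$, $|f|(\Omega)$ and $\omega$ stay bounded and $S$ stays below a fixed function satisfying (H0). We collect all forces in

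$$\lambda(e)=\lambda_0+\mu(e)\qquad\qquad\lambda_0=|f|+|\omega|e_{\max}\,dx$$

For $\kappa=\nabla^2u$, the maximal stress and the largest mean stress are

$$\Sigma=\|\kappa\|_{L_\infty(\Omega)}\qquad\qquad\Sigma_\rho^2=\max_{x\in\overline\Omega}\frac1{|\Omega\cap B(x,\rho)|}\int_{\Omega\cap B(x,\rho)}|\kappa|^2dz$$

We write $\Sigma(e)$ and $\Sigma_\rho(e)$ if $u=u(e)$. For a measure $\lambda\geqslant0$ and $T\geqslant1$, put

$$F_\rho(\lambda)=\sup_{x\in\overline\Omega}\lambda(B(x,\rho))\qquad\qquad W_T(\lambda)=\max_{x\in\overline\Omega}\int\min\Big\{1+\log\frac1{|x-y|},\,T\Big\}\,d\lambda(y)$$

Then

$$\max\{\lambda(\Omega),\,TF_\rho(\lambda)\}\leqslant W_T(\lambda)\leqslant T\lambda(\Omega)\qquad\text{if }\rho=\exp(1-T)\tag{2.2}$$

When the centre $x$ is fixed, we write $B_r=B(x,r)$ and $[G]_r=r^{-1}\|G\|_{L_2(\Omega\cap B_r)}$. Covering by discs of radius $\rho$ gives

$$[\kappa]_r\leqslant C\Sigma_\rho\qquad\qquad\lambda(B_r)\leqslant C(r/\rho)^2F_\rho(\lambda)\qquad\qquad(r\geqslant\rho)\tag{2.3}$$

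We replace the usual slope constraint by the scale invariant condition

$$|e(x)-e(x')|\leqslant\int\frac{|x-x'|}{|x-y|+|x'-y|}\,d\varpi(y)\qquad\forall x\neq x'\text{ in }\Omega\tag{2.4}$$

Let $U_{ad}(\Lambda)$ consist of the thicknesses $e\geqslant e_{\min}$ that satisfy (2.4) for some measure $\varpi\geqslant0$ on $\overline\Omega$ of mass at most $\Lambda$. Every Lipschitz function satisfies (2.4) for a suitable $\varpi$. Conversely, (2.4) makes $e$ continuous outside the atoms of $\varpi$. It also bounds the difference quotients of $e$ by $\int|x-y|^{-1}d\varpi(y)$, so that $e\in W^1_p(\Omega)$ for all $p<2$.

The weight is an affine function of $\int e\,dx$. With $J(e)$ denoting either the weight or the contact force $\mu(e)(\Omega)$, the **optimal control problem** is

$$(\mathcal P)\qquad\text{minimize }J\text{ over }\mathcal G_{ad}=\{e\in U_{ad}(\Lambda):\ \Sigma(e)\leqslant\sigma_R\}$$

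where $\sigma_R>0$ is given.

## 3. Existence of a thickness with bounded stresses

We shall correct a reference thickness $e_0$ which satisfies one of two assumptions.

**(H1)** $e_0$ is locally Lipschitz, $|\nabla e_0|\leqslant C/d$, and

$$\|\nabla^2h\|_{L_\infty(B_{r/2})}\leqslant C[\nabla^2h]_r\tag{3.1}$$

whenever $x\in\overline\Omega$, $r\leqslant2$, $h\in V$ and $\mathcal A(e_0)h=0$ in $\Omega\cap B_r$.

**(H2)** $\partial\Omega$ is of class $C^\infty$ and $e_0$ is Lipschitz.

By the interior and boundary Schauder estimates for equations in divergence form (Agmon et al., 1959; Morrey, 1966, Chapter 6), (H2) implies (H1). For the same $h$ it also gives

$$|\nabla^2h(z)-\nabla^2h(x)|\leqslant C\big(|z-x|/r\big)^{1/2}[\nabla^2h]_r\qquad z\in\Omega\cap B_{r/2}\tag{3.2}$$

In Lemmas 1–5, constants depend only on $\Omega$, $\mathbb C$, $\mathbb Q$, the bounds of $e_0$ and $1/e_0$, and the constants in (H1) or (H2), unless otherwise indicated.

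### Variation of the curvature with the scale

Let $P(\xi)=\mathbb C(\xi\otimes\xi):(\xi\otimes\xi)$. The operator $L$ has the fundamental solution (John, 1955)

$$\Phi(z)=\frac1{8\pi^2}\int_{|\xi|=1}\frac{(z\cdot\xi)^2\log|z\cdot\xi|}{P(\xi)}\,d\xi$$

It is smooth for $z\neq0$, and $\Phi(tz)=t^2\Phi(z)+t^2p(z)\log t$ with a positive definite quadratic form $p$. Take a smooth $\widetilde\Phi$ equal to $0$ near the origin and to $\Phi$ for $|z|\geqslant1/4$, and put

$$\phi=L\widetilde\Phi\qquad\qquad\psi=z\cdot\nabla\widetilde\Phi-2\widetilde\Phi-p$$

Both functions belong to $C_0^\infty(B(0,1/3))$. Moreover $\int\phi=1$, $L\psi=2\phi+z\cdot\nabla\phi$, and $\psi=-p$ near $0$. For $B_r\subset\Omega$ and $\Xi\in\mathbb S$, define

$$\bar\kappa(r)=\frac1{r^2}\int\phi\Big(\frac{z-x}r\Big)\kappa(z)\,dz\qquad\qquad\zeta_r(z)=(\Xi:\nabla^2\psi)\Big(\frac{z-x}r\Big)$$

**Lemma 1.** Let $e\in L_\infty(\Omega)$, $u\in V$, and let $\mathcal A(e)u=\nu$ be a measure. For any constant $a$,

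$$-a\,r\,\Xi:\bar\kappa'(r)=\int\zeta_r\,d\nu+\int(a-e)\,\mathbb C\kappa:\nabla^2\zeta_r\,dz\tag{3.3}$$

**Proof.** Differentiation and integration by parts give

$$-r\,\Xi:\bar\kappa'(r)=\frac1{r^2}\int(L\psi)\Big(\frac{z-x}r\Big)\,\Xi:\nabla^2u\,dz=\int u\,L\zeta_r\,dz=\int\mathbb C\kappa:\nabla^2\zeta_r\,dz$$

Multiply by $a=e+(a-e)$ and use the equation. ∎

**Lemma 2.** For a dense set of operators $\mathbb Q$, there are $c_0>0$ and a Lipschitz function $\Theta(\xi,b)\in[0,1]$, defined for unit vectors $\xi$ and $b\in\mathbb S$ with $|b|\leqslant1$, such that:

1° $\min_\xi\Theta(\xi,b)=0$ for each $b$;

2° if $1/2\leqslant|b|\leqslant1$ and $\Xi=\mathbb Qb$, then

$$\int\Theta\Big(\frac{z-x}{|z-x|},b\Big)\,\mathbb Cb:\nabla^2\zeta_r\,dz\leqslant-c_0\tag{3.4}$$

**Proof.** Let $D_b=(\mathbb Qb:\nabla^2)(\mathbb Cb:\nabla^2)$. Since $D_b\psi=(2+z\cdot\nabla)D_b\widetilde\Phi$, we have

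$$\int_0^\infty D_b\psi(t\xi)\,t\,dt=\Big[t^2D_b\widetilde\Phi(t\xi)\Big]_0^\infty=D_b\Phi(\xi)$$

So the integral in (3.4) equals $\int_{|\xi|=1}\Theta\,D_b\Phi\,d\xi$ for any bounded $\Theta$. The choice $\Theta=1$ shows that $D_b\Phi$ has mean zero on the circle. With a small $c>0$, set

$$\Theta(\xi,b)=c\Big(\max_{|\xi'|=1}D_b\Phi(\xi')-D_b\Phi(\xi)\Big)$$

The integral becomes $-c\int(D_b\Phi)^2d\xi$. By compactness, it suffices to choose $\mathbb Q$ so that $D_b\Phi$ does not vanish identically on the circle for any $b\neq0$.

Suppose that it vanishes. The distribution $D_b\Phi$ is homogeneous of degree $-2$ and supported at $0$, hence a multiple of the Dirac measure. Applying $L$ shows that

$$(\mathbb Qb:\xi\otimes\xi)(\mathbb Cb:\xi\otimes\xi)=\text{const}\cdot P(\xi)$$

The positive binary quartic $P$ is a product of two irreducible quadratic forms, with matrices $p_1,p_2$. By unique factorization, either $\mathbb Q\mathbb C^{-1}p_1\in\mathbb Rp_2$ or $\mathbb Q\mathbb C^{-1}p_2\in\mathbb Rp_1$. Each alternative confines $\mathbb Q$ to a proper linear subspace of the symmetric operators. ∎

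Until Theorem 1, we assume that $\mathbb Q$ belongs to this dense set.

### The feedback thickness

Let $0<\rho\leqslant1$ and $\delta(y)=\min\{\rho,d(y)\}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1/4]$ and to 0 on $[1/2,\infty)$. Given a measurable field $b:\Omega\to\mathbb S$ with $|b|\leqslant1$, extended by zero, denote by $b_{y,t}$ its mean over $B(y,t)$. For $y\in\Omega$, define

$$k_y(y+t\xi)=\chi\big(t/\delta(y)\big)\,\Theta(\xi,b_{y,t})\quad(t>0,\ |\xi|=1)\qquad\qquad k_y(y)=0$$

Then $0\leqslant k_y\leqslant1$. Since $|\partial_tb_{y,t}|\leqslant C/t$, we have $|\nabla k_y(z)|\leqslant C/|z-y|$. These two bounds give

$$|k_y(z)-k_y(z')|\leqslant C\frac{|z-z'|}{|z-y|+|z'-y|}\tag{3.5}$$

**Definition 1.** Let $\Gamma\geqslant1$ and $0<\varepsilon\leqslant1/2$. A *closed loop* consists of $u\in V$ and measures $\nu,\lambda$ with $|\nu|\leqslant\lambda$ and $\Gamma F_\rho(\lambda)\leqslant\varepsilon$, such that

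$$\mathcal A\big(e_0(1-\theta)\big)u=\nu\qquad\qquad\theta=\Gamma\int k_y\,d\lambda(y)$$

where the kernels are built from $b=\kappa/\max\{1,|\kappa|\}$ and $\kappa=\nabla^2u$.

In a closed loop, $0\leqslant\theta\leqslant\varepsilon$. The next lemma is the main step. It shows that the averaged curvature cannot leave the unit ball as the scale decreases.

**Lemma 3.** Assume (H1). There is $\Gamma\geqslant1$, and for each $\eta\in(0,1/4]$ there is $s\in(0,1/10]$, with the following property. Consider a closed loop with $\varepsilon\leqslant s$, a Lebesgue point $x\in\Omega$ of $\kappa$, and $r_0=s\delta(x)$. If $[\kappa-\kappa_0]_{r_0}\leqslant s$ for some $\kappa_0\in\mathbb S$ with $|\kappa_0|\leqslant1-\eta$, then $|\kappa(x)|\leqslant1$.

**Proof.** Put $x=0$. The constants $C$ below do not depend on $\Gamma$ or $s$. Only the part of $\lambda$ in $B_\rho$ matters in $B_{r_0}$. We discard the rest, so that $\Gamma\lambda$ has mass at most $s$. For $r\leqslant r_0$, set

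$$E(r)=[\kappa-\bar\kappa(r)]_r\qquad m(r)=\Gamma\lambda(B_{r/3})\qquad q(r)=\frac{sr}{r_0}+\Gamma\int\min\Big\{\frac{|y|}r,\frac r{|y|}\Big\}\,d\lambda(y)$$

Then

$$m+q\leqslant3s\qquad\int_0^{r_0}q\,\frac{dr}r\leqslant3s\qquad\Gamma\int\min\Big\{1,\frac r{|y|}\Big\}\,d\lambda\leqslant m+3q\tag{3.6}$$

The integral $\int m\,dr/r$ may diverge, and this is the singularity to be removed. Note also that $|\bar\kappa(r)-\kappa_1|+E(r)\leqslant C[\kappa-\kappa_1]_r$ for every constant matrix $\kappa_1$.

Let $g=1-e_0(1-\theta)/e_0(0)$. By (H1), (3.5) and (3.6), we have in $B_r$

$$|g-\theta|\leqslant Csr/r_0\qquad\qquad|g|\leqslant Cs\qquad\qquad\operatorname{osc}_{B_r}g\leqslant C(m+q)\tag{3.7}$$

*Step 1: the oscillation.* Suppose $|\bar\kappa(r)|\leqslant1$. With $\bar\kappa=\bar\kappa(r)$, the equation in $B_r$ reads

$$Lu=\frac\nu{e_0(0)}+\operatorname{div}\operatorname{div}\Big(g\,\mathbb C(\kappa-\bar\kappa)+(g-g(0))\,\mathbb C\bar\kappa\Big)$$

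Let $v\in H^2_0(B_r)$ solve $Lv=Lu$. Since $\|v\|_{L_\infty}\leqslant Cr\|\nabla^2v\|_{L_2}$, the energy estimate gives $[\nabla^2v]_r\leqslant C(m+q+sE)$. The components of $\kappa-\bar\kappa-\nabla^2v$ are annihilated by $L$. The interior gradient estimate for them yields, for $\tau\leqslant1/2$,

$$E(\tau r)\leqslant C\tau E(r)+C\tau^{-1}(m+q+sE)(r)$$

Fix $\tau$ with $C\tau\leqslant1/4$. For small $s$ we obtain

$$E(\tau r)\leqslant\tfrac12E(r)+C\big(m(r)+q(r)\big)\tag{3.8}$$

*Step 2: the drift.* Suppose $1/2\leqslant|\bar\kappa(r)|\leqslant1$, and apply (3.3) with $a=e_0(0)$ and $\Xi=\mathbb Q\bar\kappa(r)$. The function $\zeta_r$ is bounded and supported in $B_{r/3}$, and $|\nabla^2\zeta_r|\leqslant Cr^{-2}$. Replacing $\kappa$ by $\bar\kappa$ and then $g$ by $\theta$, we get from (3.7)

$$-\frac r2\frac{d|\bar\kappa|^2}{dr}\leqslant\frac{Cm}\Gamma+CsE+Cq+\Gamma\int I(y)\,d\lambda(y)\qquad I(y)=\int k_y\,\mathbb C\bar\kappa:\nabla^2\zeta_r\,dz$$

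If $|y|\geqslant r/3$, then (3.5) and $\int\nabla^2\zeta_r=0$ give $|I(y)|\leqslant C\min\{1,r/|y|\}$. These $y$ contribute at most $Cq$.

Now let $y,z\in B_{r/3}$ and $t=|z-y|$. Then $\chi(t/\delta(y))=1$ and $B(y,t)\subset B_r$. The projection onto the unit ball is a contraction and fixes $\bar\kappa$. Hence $|b-\bar\kappa|\leqslant|\kappa-\bar\kappa|$ and $|b_{y,t}-\bar\kappa|\leqslant rE/t$. It follows that

$$\Big|k_y(z)-\Theta\Big(\frac z{|z|},\bar\kappa\Big)\Big|\leqslant C\frac{|y|}{|z|}+C\frac{rE}{|z-y|}$$

Integrating in $z$ and using (3.4), we find $I(y)\leqslant-c_0+C|y|/r+CE$. These $y$ contribute at most $-c_0m+Cq+CsE$.

We now fix $\Gamma$ with $C/\Gamma\leqslant c_0/2$ and conclude that

$$-\frac r2\frac{d|\bar\kappa|^2}{dr}\leqslant-\frac{c_0}2\,m+CsE+Cq\tag{3.9}$$

*Step 3: the first exit.* For small $s$, the hypothesis gives $|\bar\kappa(r_0)|<1-\eta/2$ and $E\leqslant Cs$ on $[\tau r_0,r_0]$. Suppose that $|\bar\kappa|$ takes the value 1, and let $r_2<r_0$ be the largest radius where it does. Let $r_1$ be the smallest radius in $(r_2,r_0)$ with $|\bar\kappa(r_1)|=1-\eta/2$.

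Inequality (3.8) holds on $[r_2,r_0]$, so by induction $E\leqslant Cs$ on $[\tau r_2,r_0]$. We integrate (3.8) over $[r_2,r_1]$ and use

$$\int_{r_2}^{r_1}E(r)\,\frac{dr}r\leqslant\int_{r_2}^{r_1}E(\tau r)\,\frac{dr}r+\int_{\tau r_1}^{r_1}E(r)\,\frac{dr}r$$

This gives $\int_{r_2}^{r_1}E\,dr/r\leqslant C\int_{r_2}^{r_1}m\,dr/r+Cs$. Integration of (3.9) then yields

$$\frac\eta4\leqslant\Big(Cs-\frac{c_0}2\Big)\int_{r_2}^{r_1}m\,\frac{dr}r+Cs$$

which is false for small $s$. Thus $|\bar\kappa(r)|<1$ for all $r\leqslant r_0$, and we let $r\to0$. ∎

From now on $\Gamma$ has this value. To verify the hypothesis of Lemma 3 up to the boundary, we need a comparison estimate.

**Lemma 4.** Assume (H1). Let $u\in V$ satisfy $\mathcal A(e_0(1-\theta))u=\nu$, where $|\nu|\leqslant\lambda$, $\theta$ is measurable, $0\leqslant\theta\leqslant\varepsilon$, and $\varepsilon$ is below a fixed small constant. Let $x\in\overline\Omega$, $R\leqslant2$ and $r_j=2^{-j}R$. Let $h$ solve $\mathcal A(e_0)h=0$ in $\Omega\cap B_R$ with $u-h\in H^2_0(\Omega\cap B_R)$. Then

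$$[\kappa-\nabla^2h]_{r_{n+1}}\leqslant C\exp(C\alpha_n)\big(\beta_n+(\varepsilon+\alpha_n)[\kappa]_R\big)\qquad n\geqslant0$$

where

$$\alpha_n=\sum_{j=0}^n[\theta]_{r_j}\qquad\qquad\beta_n=\sum_{j=0}^n\ell_j\qquad\qquad\ell_j=\int_{B_{r_j}}\min\Big\{1,\frac{d(y)}{r_j}\Big\}\,d\lambda(y)$$

**Proof.** Let $v_j\in H^2_0(\Omega\cap B_{r_j})$ solve

$$\mathcal A(e_0)v_j=\mathcal A(e_0)u=\nu+\operatorname{div}\operatorname{div}(\theta e_0\mathbb C\kappa)$$

Put $h_j=u-v_j$, $D_j=[\nabla^2v_j]_{r_j}$ and $Y_n=D_0+\dots+D_n$. Thus $h_0=h$.

The function $v_j$ vanishes outside $B_{r_j}$ and on a fixed fraction of $B(y,2d(y))$. By the Poincaré and Sobolev inequalities, $|v_j(y)|\leqslant C\min\{r_j,d(y)\}\|\nabla^2v_j\|_{L_2}$. The energy estimate therefore gives $D_j\leqslant C(\ell_j+[\theta\kappa]_{r_j})$.

Applying (3.1) to $h$ and to the differences $h_j-h_{j-1}=v_{j-1}-v_j$, we obtain

$$|\nabla^2h|\leqslant C[\kappa]_R\ \text{ in }B_{r_1}\qquad\qquad|\nabla^2(h_n-h)|\leqslant CY_n\ \text{ in }B_{r_{n+1}}\tag{3.10}$$

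We have $D_0\leqslant C(\ell_0+\varepsilon[\kappa]_R)$. For $j\geqslant1$, the decomposition $u=v_{j-1}+h_{j-1}$ gives

$$D_j\leqslant C\Big(\ell_j+\varepsilon D_{j-1}+[\theta]_{r_j}\big([\kappa]_R+Y_{j-1}\big)\Big)$$

We sum over $j$, absorb $C\varepsilon Y_n$, and apply the discrete Gronwall inequality. This bounds $Y_n$ by the asserted expression. Finally, $u-h=v_n+(h_n-h)$ and (3.10) apply. ∎

**Lemma 5.** Assume (H2) and let $\eta\in(0,1/4]$. There are $\varepsilon_0,\rho_0>0$, depending also on $\eta$, such that every closed loop with $\varepsilon\leqslant\varepsilon_0$, $\rho\leqslant\rho_0$ and $\Sigma_\rho\leqslant1-2\eta$ has $\Sigma\leqslant1$. Under (H1) alone, the same holds with $1-2\eta$ replaced by a sufficiently small positive constant.

**Proof.** Take $s$ from Lemma 3 and a Lebesgue point $x$. Let $M\geqslant2$, $\rho_0=1/M$ and $R=M\rho$. By (2.3), $[\kappa]_R\leqslant C\Sigma_\rho\leqslant C$ and $\Gamma\lambda(B_{3R})\leqslant CM^2\varepsilon$. We claim that

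$$\alpha_n+\beta_n\leqslant C(M,s)\,\varepsilon\qquad\text{as long as }r_n\geqslant s\delta(x)$$

The radii $r_j<d(x)$ in these sums lie between $s\delta(x)$ and $M\delta(x)$. There are at most $1+\log_2(M/s)$ of them, and each contributes at most $CM^2\varepsilon$.

If $r_j\geqslant d(x)$, only points with $|y-x|<r_j+d(y)/2$ contribute. They satisfy $|y-x|<3r_j$ and $d(y)\leqslant4r_j$. Since $\|k_y\|_{L_2}\leqslant d(y)$, Minkowski's inequality bounds the total contribution of these radii by

$$2\Gamma\int_{B_{3R}}\ \sum_{j:\ 4r_j\geqslant d(y)}\frac{d(y)}{r_j}\,d\lambda(y)\leqslant16\,\Gamma\lambda(B_{3R})$$

This proves the claim.

Put $\kappa_0=\nabla^2h(x)$. For small $\varepsilon$, Lemma 4 and (3.2) give

$$[\kappa-\kappa_0]_r\leqslant\iota:=CM^{-1/2}+C(M,s)\,\varepsilon\qquad\text{for }s\delta(x)\leqslant r\leqslant\rho$$

The case $r=\rho$ shows that $|\kappa_0|\leqslant1-2\eta+C\iota$. Choose $M$ and then $\varepsilon_0$ so that $\iota\leqslant s$ and $C\iota\leqslant\eta$. Lemma 3 now applies.

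Under (H1), take $\eta=1/4$, $M=2$ and $\kappa_0=0$. Lemma 4 and (3.10) give $[\kappa]_{s\delta(x)}\leqslant C\Sigma_\rho+C(s)\varepsilon$, which is at most $s$ if $\Sigma_\rho$ and $\varepsilon$ are small. ∎

### Coupling with the obstacle

**Definition 2.** Thicknesses $e_n$ with a common positive lower bound *converge* to a thickness $e$ if $e_n\to e$ almost everywhere and, for every $z\in\Omega$:

1° $\limsup e_n(z_n)\leqslant e(z)$ whenever $z_n\to z$;

2° $e_n(z_n)\to e(z)$ for some sequence $z_n\to z$.

The next lemma adapts the Mosco convergence argument of Lovíšek (2002) to this weaker convergence.

**Lemma 6.** If $e_n$ converge to $e$, then $u(e_n)\to u(e)$ strongly in $V$, and $\mu(e_n)\to\mu(e)$ weakly star as measures on $K$.

**Proof.** We first show that weak limits of elements of $\mathcal K(e_n)$ belong to $\mathcal K(e)$, and that each $v\in\mathcal K(e)$ is a strong limit of some $v_n\in\mathcal K(e_n)$. Only $\gamma>0$ needs an argument.

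The first statement follows from 2°, the continuity of $S$ and the compact embedding $V\subset C(\overline\Omega)$. For the second, 1° and (H0) give $t_n=\sup_\Omega(S+\gamma e_n-v)^+\to0$. With $w$ from Section 2, take $v_n=(c_Sv+t_nw)/(c_S+t_n)$.

Apply this to $v=u(e)$. If $u(e_n)\to u_*$ weakly along a subsequence, then (2.1) gives

$$c\|v_n-u(e_n)\|_V^2\leqslant\langle\mathcal A(e_n)v_n-f_{e_n},\,v_n-u(e_n)\rangle\to\langle\mathcal A(e)v-f_e,\,v-u_*\rangle\leqslant0$$

So the states converge strongly. The reactions converge as distributions, and they have bounded masses and supports in $K$. ∎

**Theorem 1.** Assume (H0) and (H2), let $\mathbb Q$ be arbitrary, and let $\eta>0$. There are $C_\eta,\varepsilon_0,\rho_0>0$, independent of $f,\omega,\gamma,S$, with the following property. For all $0<\varepsilon\leqslant\varepsilon_0$ and $0<\rho\leqslant\rho_0$, there is a thickness $e$ with $(1-\varepsilon)e_0\leqslant e\leqslant e_0$ and

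$$\Sigma(e)\leqslant\max\Big\{(1+\eta)\,\Sigma_\rho(e),\ \frac{C_\eta}\varepsilon F_\rho(\lambda(e))\Big\}\tag{3.11}$$

$$\Sigma(e)\,\|e-e_0\|_{L_2(\Omega)}\leqslant C_\eta\,\rho\,\big(F_\rho(\lambda(e))\,\lambda(e)(\Omega)\big)^{1/2}\tag{3.12}$$

The quotient $e/e_0$ satisfies (2.4) with a measure of mass at most $C_\eta\varepsilon\rho^{-2}$. The constants depend on $e_0$ only through its upper and lower bounds and its Lipschitz constant. Under (H0) and (H1), the same conclusions hold for some sufficiently large $\eta$, with constants depending on $e_0$.

**Proof.** By Lemma 2, we may replace $\mathbb Q$ by an operator from the dense set, changing the norm by a factor arbitrarily close to 1. Lemma 5 then provides a constant $c_*$ such that $\Sigma_\rho\leqslant c_*$ implies $\Sigma\leqslant1$ in a closed loop. Under (H2), $c_*$ can be taken arbitrarily close to 1.

Consider all thicknesses between $(1-\varepsilon)e_0$ and $e_0$. Their reactions are carried by one compact set $K$, the masses lie in an interval $[m_-,m_+]$, and $\Sigma_\rho(e)\leqslant\varsigma_+$ for some finite $\varsigma_+$.

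We may assume that $\lambda_0(\Omega)+m_->0$. Indeed, let $\lambda_0=0$. If $S+\gamma(1-\varepsilon)e_0\leqslant0$ in $\Omega$, then $e=(1-\varepsilon)e_0$ has $u(e)=0$ and proves the theorem. Otherwise $\|u(e)\|_V$ is bounded away from zero, and $c\|u(e)\|_V^2\leqslant\int u(e)\,d\mu(e)$ allows us to take $m_->0$.

Let $X$ be the set of triples $(b,\mu,\varsigma)$ in which $b\in L_\infty(\Omega;\mathbb S)$ satisfies $|b|\leqslant1$, $\mu\geqslant0$ is a measure on $K$ with mass in $[m_-,m_+]$, and $\varsigma\in[0,\varsigma_+]$. With the weak star topologies, $X$ is convex, compact and metrizable. For a point of $X$, put $\lambda=\lambda_0+\mu$ and

$$\widetilde F=\max_{x\in\overline\Omega}\int\Big(2-\frac{|x-y|}\rho\Big)^+d\lambda(y)\qquad N=\max\Big\{\frac\varsigma{c_*},\frac{\Gamma\widetilde F}\varepsilon\Big\}\qquad\theta=\frac\Gamma N\int k_y\,d\lambda(y)$$

We have $F_\rho(\lambda)\leqslant\widetilde F\leqslant CF_\rho(\lambda)$. The function $N$ is positive and continuous on $X$, and $0\leqslant\theta\leqslant\varepsilon$. Set $e=e_0(1-\theta)$.

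We show that $e$ depends continuously on the triple. Let $(b_n,\mu_n,\varsigma_n)$ converge in $X$, and let $z_n\to z\in\Omega$. Means of $b_n$ over converging discs of positive limiting radius converge. Thus the functions $y\mapsto k^n_y(z_n)$ converge uniformly outside each neighbourhood of $z$ to $k_y(z)$, which is continuous in $y\neq z$. They take values in $[0,1]$ and vanish outside a fixed compact subset of $\Omega$. Since $k_z(z)=0$, it follows that

$$\theta(z)\leqslant\liminf\theta_n(z_n)\leqslant\limsup\theta_n(z_n)\leqslant\theta(z)+\frac\Gamma N\lambda(\{z\})$$

For a constant sequence of triples, this shows that $e$ is upper semicontinuous. In general it gives convergence almost everywhere, condition 1° of Definition 2, and condition 2° outside the atoms of $\lambda$.

At an atom $z$, choose circles around $z$ with radii tending to zero and containing no atoms. By Lemma 2, each has a point $z^j$ with $k_z(z^j)=0$. Dominated convergence gives $\theta(z^j)\to\theta(z)$, and a diagonal sequence gives 2° at $z$.

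By Lemma 6, the mapping

$$(b,\mu,\varsigma)\mapsto\Big(\frac{\nabla^2u(e)}{\max\{N,|\nabla^2u(e)|\}},\ \mu(e),\ \Sigma_\rho(e)\Big)$$

is continuous from $X$ to $X$. It has a fixed point by the Schauder–Tychonoff theorem. There $\lambda=\lambda(e)$, and $u(e)/N$, $(f_e+\mu)/N$, $\lambda/N$ form a closed loop with $\Sigma_\rho\leqslant c_*$. Hence $\Sigma(e)\leqslant N$, which gives (3.11).

Further, $N\theta\leqslant\Gamma F_\rho(\lambda)$ and $\int N\theta\,dz\leqslant\Gamma\rho^2\lambda(\Omega)$, which give (3.12). Finally, (3.5) gives (2.4) for $\theta$ with $\varpi=C\Gamma\lambda/N$. By (2.3), the mass of $\varpi$ is at most $C\varepsilon\rho^{-2}$. ∎

## 4. The least maximal stress

We begin with lower bounds valid for every design. The constant $C_K$ depends only on $\Omega$, $\mathbb C$, $\mathbb Q$ and $\operatorname{dist}(K,\partial\Omega)$.

**Lemma 7.** Let $e$ be measurable with $0\leqslant e\leqslant e_{\max}$, let $u\in V$, and let $\mathcal A(e)u=\nu$ be a finite measure.

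1° Let $\nu=\nu_1+\nu_2$, where $\nu_1\geqslant0$ is carried by a compact set $K\subset\Omega$. For $T\geqslant1$, $\rho=\exp(1-T)$ and any numbers $a_x\in[0,e_{\max}]$,

$$W_T(\nu_1)\leqslant C_K\Big(e_{\max}\Sigma_\rho+W_T(|\nu_2|)+\sup_{x\in\Omega}\int_\rho^1\int_{\Omega\cap B(x,r)}|e-a_x|\,|\kappa|\,dz\,\frac{dr}{r^3}\Big)\tag{4.1}$$

2° If $\Sigma<\infty$ and $x\in\Omega$, then $|\nu(\{x\})|\leqslant C\Sigma\lim_{R\to0}\operatorname{osc}_{B_R}e$. If in addition $e$ belongs to $H^1$ near $x$, then $\nu(\{x\})=0$.

**Proof.** Choose $\Xi$ with $\Xi:\nabla^2p=-1$. Then $\zeta_r$ is bounded, equals 1 on $B_{cr}$, and vanishes outside $B_{r/3}$.

1° Testing with a cut-off function gives $\nu_1(K)\leqslant C_Ke_{\max}\Sigma_\rho+|\nu_2|(\Omega)$. Put $R=\operatorname{dist}(K,\partial\Omega)/2$. The mass bound controls the potential at $x$ if $\rho\geqslant R$ or $\operatorname{dist}(x,K)\geqslant R$.

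Otherwise $B_R\subset\Omega$, and we integrate (3.3) with $a=a_x$ against $dr/r$ over $[\rho,R]$. By (2.3), the left-hand side is bounded by $Ce_{\max}\Sigma_\rho$. The function $\int_\rho^R\zeta_r(y)\,dr/r$ differs from the kernel of $W_T$ by at most $C_K$. This proves (4.1).

2° Integrate (3.3) against $dr/r$ over $[R\exp(-T),R]$, with $a$ equal to the mean of $e$ over $B_R$. Letting $R\to0$, we get

$$T|\nu(\{x\})|\leqslant C\Sigma\Big(e_{\max}+\limsup_{R\to0}\int_{R\exp(-T)}^R\int_{B_r}|e-a|\,dz\,\frac{dr}{r^3}\Big)$$

The double integral is at most $\pi T\operatorname{osc}_{B_R}e$. By the Poincaré inequality, it is also at most $C(T)\|\nabla e\|_{L_2(B_R)}$. Divide by $T$ and let $T\to\infty$. ∎

Thus no continuous thickness, and no thickness in $H^1$, carries a net concentrated force with bounded stresses.

**Theorem 2.** Let $\partial\Omega$ be smooth, assume (H0), and put $T=e_{\max}/(e_{\max}-e_{\min})$. With $C$ depending only on $\Omega$, $\mathbb C$ and $\mathbb Q$, the following hold.

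1° There is $e\in U_{ad}\big(C(e_{\max}-e_{\min})\big)$ with

$$\Sigma(e)\leqslant C\,\frac{\lambda_0(\Omega)+\mu(e)(\Omega)}{e_{\max}-e_{\min}}\tag{4.2}$$

2° There are $\Lambda<\infty$ and $e\in U_{ad}(\Lambda)$ with $e_{\max}\Sigma(e)\leqslant CW_T(\lambda_0+\mu(e))$.

3° Every thickness $e\geqslant e_{\min}$ with contact set in $K$ satisfies $W_T(\mu(e))\leqslant C_K\big(e_{\max}\Sigma(e)+W_T(\lambda_0)\big)$.

4° Suppose that there is no obstacle, $\omega=0$, and $f$ has one sign and is carried by a compact set $K\subset\Omega$. Then, with the infimum over all measurable $e:\Omega\to[e_{\min},e_{\max}]$,

$$C_K^{-1}\,W_T(|f|)\leqslant e_{\max}\inf_e\Sigma(e)\leqslant C\,W_T(|f|)$$

**Proof.** Dividing the thickness and the forces by $e_{\max}$, and multiplying $\gamma$ by it, we reduce to $e_{\max}=1$. Then $e_{\min}=1-1/T$. We use Theorem 1 with $e_0=1$ and $\eta=1$. We may suppose that $\varepsilon_0\leqslant1/2$ is small enough for Lemma 4 and that $\rho_0\leqslant1$. For the resulting designs, the energy estimate gives $\|\kappa\|_{L_2}\leqslant C\lambda(\Omega)$, where $\lambda=\lambda(e)$.

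1° Take $\rho=\rho_0$ and $\varepsilon=\varepsilon_0/T$. Then $\Sigma_\rho(e)\leqslant C\lambda(\Omega)$, and (3.11) gives (4.2). The mass in (2.4) is at most $C/T$.

2° Take $T'=MT$, $\varepsilon=1/T'$ and $\rho=\exp(1-T')$, with a fixed $M\geqslant1$ so large that $\varepsilon\leqslant\varepsilon_0$ and $\rho\leqslant\rho_0$. By (2.2), $F_\rho(\lambda)/\varepsilon\leqslant W_{T'}(\lambda)$.

Apply Lemma 4 with $R=2$, so that $h=0$, and with $\rho\leqslant r_{n+1}<2\rho$. Then $n\leqslant CT'$, whence $\alpha_n\leqslant C$. Also $\beta_n\leqslant\sum_{j\leqslant n}\lambda(B_{r_j})\leqslant CW_{T'}(\lambda)$. Therefore $\Sigma_\rho(e)\leqslant CW_{T'}(\lambda)$. The assertion follows from (3.11) and $W_{T'}\leqslant MW_T$.

3° Use (4.1) with $\nu_1=\mu(e)$, $\nu_2=f_e$ and $a_x=1$. Since $|e-1|\leqslant1/T$, the last term is at most $\pi\Sigma(e)$.

4° We may assume $f\geqslant0$. The lower bound follows in the same way with $\nu_1=f$ and $\nu_2=0$. The upper bound is 2°. ∎

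For a point force, $W_T(|f|)=T|f|(\Omega)$. So the dependence on $e_{\max}-e_{\min}$ in (4.2) is optimal.

### Plates with corners

**Lemma 8.** Every Lipschitz polygon admits a reference thickness satisfying (H1) and (2.4).

**Proof.** Choose $R_0$ so that the discs of radius $2R_0$ about the vertices are disjoint and meet $\Omega$ in sectors. Near a vertex $o$, use the polar angle $\varphi$ and $t=\log(|z-o|/R_0)$. Let $G$ be smooth, positive and 4-periodic, with $G(t)=\exp(kt)$ on $[0,3]$. Put $e_0=G(t)$ for $t\leqslant0$ near each vertex, and extend it smoothly and positively. A constant factor, which plays no role below, makes $e_0\leqslant e_{\max}$.

If $\ell$ denotes the distance to the nearest vertex, then $|\nabla e_0|\leqslant C/\ell\leqslant C/d$. As for (3.5), this gives (2.4) with $\varpi$ concentrated at the vertices. It remains to prove (3.1) for large $k$.

Let $h\in V$ solve the homogeneous equation near $o$, and let $\mathcal E(\tau)$ be the integral of $e_0\mathbb C\nabla^2h:\nabla^2h$ over $\{t<\tau\}$. By a dilation, we identify any full period in which the equation holds with $0\leqslant t\leqslant4$. For $1\leqslant\tau\leqslant2$, define in $\{t<\tau\}$

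$$\widetilde h(t,\varphi)=\chi(\tau-t)\big(3h(2\tau-t,\varphi)-2h(3\tau-2t,\varphi)\big)$$

This function has the same Dirichlet data as $h$ on the sides and on the arc $t=\tau$. Its energy is therefore at least $\mathcal E(\tau)$. It uses only values of $h$ in $\{\tau<t<3\}$, where the Poincaré inequality along arcs bounds $h$ and $\nabla h$ by $\nabla^2h$ in $L_2$. Hence, with $C$ independent of $k$,

$$\mathcal E(\tau)\leqslant C\exp(k\tau)\int_{\{\tau<t<3\}}|\nabla^2h|^2dz\leqslant C\int_\tau^3\exp\big(-k(t-\tau)\big)\,d\mathcal E(t)$$

Integration over $\tau\in[1,2]$ gives $\mathcal E(0)\leqslant(C/k)\,\mathcal E(4)$. Fix $k$ with $C/k\leqslant\exp(-8)$. Iterating over the periods, we obtain for solutions in $\Omega\cap B(o,R)$

$$r^{-1}\|\nabla^2h\|_{L_2(B(o,r))}\leqslant CR^{-1}\|\nabla^2h\|_{L_2(B(o,R))}\qquad r\leqslant R\leqslant R_0\tag{4.3}$$

Now let $h$ be as in (3.1), $z\in\Omega\cap B_{r/2}$, $R=\min\{r/4,R_0\}$ and $\ell'=\min\{\ell(z),R\}$. In $B(z,c\ell')$ the boundary is straight or absent, and $e_0$ is uniformly smooth after dilation. The Schauder estimate gives $|\nabla^2h(z)|\leqslant C\|\nabla^2h\|_{L_2(B(z,\ell'))}/\ell'$.

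This proves (3.1) at $z$ if $\ell(z)\geqslant R/2$. Otherwise, for the nearest vertex $o$, we have $B(z,\ell')\subset B(o,2\ell')\subset B(o,R)\subset B_r$, and (4.3) applies. ∎

**Theorem 3.** Let $\Omega$ be a Lipschitz polygon, convex or not, and assume (H0). There is $M_0\geqslant2$, depending only on $\Omega$, $\mathbb C$ and $\mathbb Q$, such that assertion 1° of Theorem 2 holds whenever $e_{\max}\geqslant M_0e_{\min}$.

**Proof.** Normalize $e_{\max}=1$. Take $e_0$ from Lemma 8 with $\sup e_0=1$, and put $M_0=2/\inf e_0$. Apply Theorem 1 under (H1), with $\varepsilon=\min\{\varepsilon_0,1/2\}$ and $\rho=\rho_0$. Then $e\geqslant e_{\min}$, and (3.11) together with the energy estimate gives $\Sigma(e)\leqslant C\lambda(e)(\Omega)$. The bounded functions $e_0$ and $e/e_0$ satisfy (2.4) with bounded masses, and so does their product. Finally, $1/2\leqslant e_{\max}-e_{\min}\leqslant1$. ∎

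## 5. Optimal control under pointwise stress constraints

We first show what a design computed with mean constraints is worth for the pointwise constraint. Here the correction must leave the obstacle unchanged, so we take $\gamma=0$.

**Theorem 4.** Let $\partial\Omega$ be smooth and $\gamma=0$. Fix positive numbers $\sigma_R,\eta,C_1,C_2$ and a function $S_0$ satisfying (H0). There are $c_1,\rho_1>0$ with the following property.

Let $\rho\leqslant\rho_1$, $T=1+\log(1/\rho)$, $S\leqslant S_0$ and $W_T(\lambda_0)\leqslant C_2$. Let $e_0:\Omega\to[e_{\min},e_{\max}]$ have Lipschitz constant at most $C_1$ and satisfy $\Sigma_\rho(e_0)\leqslant\sigma_R$. Then there is a thickness $e$ with

$$\Big(1-\frac{c_1}T\Big)e_0\leqslant e\leqslant e_0\qquad\qquad\Sigma(e)\leqslant(1+\eta)\sigma_R$$

**Proof.** Apply Theorem 1 with $\eta/2$ and $\varepsilon=c_1/T$. The constants below do not depend on $c_1$ or $\rho$, as long as $\varepsilon\leqslant\min\{\varepsilon_0,1/2\}$. Write $F=F_\rho(\lambda(e))$. By Section 2, $F\leqslant\lambda(e)(\Omega)\leqslant C$, and the contact set lies in a fixed compact set.

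We may assume $\Sigma(e)>\sigma_R$. Test the inequalities (2.1) for $e$ and $e_0$ with each other's solutions. Together with (3.12), this gives

$$\|u(e)-u(e_0)\|_V\leqslant C\big(\Sigma(e)+1\big)\|e-e_0\|_{L_2}\leqslant C\rho F^{1/2}$$

Consequently, $\Sigma_\rho(e)\leqslant\sigma_R+CF^{1/2}\leqslant C$.

Now use (4.1) with $\nu_1=\mu(e)$, $\nu_2=f_e$ and $a_x=e_0(x)$. For $r\geqslant\rho$, its inner integral is at most

$$Cr\,\Sigma(e)\|e-e_0\|_{L_2}+Cr^3\Sigma_\rho(e)\leqslant C(r\rho+r^3)$$

Thus $W_T(\lambda(e))\leqslant C$, and $F\leqslant C/T$ by (2.2). Estimate (3.11) becomes

$$\Sigma(e)\leqslant\max\big\{(1+\eta/2)(\sigma_R+CT^{-1/2}),\ C/c_1\big\}$$

Choose $c_1$ large and then $\rho_1$ small. ∎

The hypothesis on $\lambda_0$ admits bounded pressures, bounded loads along a fixed smooth curve, and point forces of total size $O(1/T)$. The corrected thickness may fall below $e_{\min}$ by $O(1/T)$.

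The order $1/T$ of the correction is optimal. Without an obstacle or self-weight, a point force $c/T$ on a uniform plate has $\Sigma_\rho\leqslant\sigma_R$ for small $c$, by Lemma 4. By Lemma 7, any thickness with $\Sigma\leqslant(1+\eta)\sigma_R$ oscillates by at least $c'/T$ at the loaded point.

**Theorem 5.** Assume (H0). If $\mathcal G_{ad}\neq\emptyset$, then $(\mathcal P)$ has a solution for each of the two cost functionals. In the situation of Theorem 2 or Theorem 3, the set $\mathcal G_{ad}$ is non-empty provided

$$\Lambda\geqslant C(e_{\max}-e_{\min})\qquad\qquad C\sup_{e\in U_{ad}(\Lambda)}\lambda(e)(\Omega)\leqslant\sigma_R\,(e_{\max}-e_{\min})$$

The supremum is finite.

**Proof.** The last two statements follow from (4.2) and Section 2.

Let $e_n$ be a minimizing sequence, with measures $\varpi_n$ in (2.4). Along a subsequence, $\varpi_n\to\varpi$ weakly star on $\overline\Omega$. Every sequence of functions on a separable metric space has a $\Gamma$-convergent subsequence (Dal Maso, 1993, Theorem 8.5). Applied to $-e_n$, this gives an upper semicontinuous $e$ with values in $[e_{\min},e_{\max}]$ for which 1° and 2° of Definition 2 hold.

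Inequality (2.4) passes to the limit along the sequences given by 2°, because its kernel then converges uniformly in $y$. So $e\in U_{ad}(\Lambda)$. If $z_n\to z$ and $t>0$, then

$$|e_n(z_n)-e_n(z)|\leqslant\varpi_n\big(\overline{B(z,t)}\big)+\Lambda|z_n-z|/t$$

Hence $e_n(z)\to e(z)$ whenever $\varpi(\{z\})=0$, and $e_n$ converge to $e$ in the sense of Definition 2. By Lemma 6, $\Sigma(e)\leqslant\sigma_R$ and $J(e_n)\to J(e)$. ∎

Discontinuous thicknesses cannot be excluded from $(\mathcal P)$, even for analytic data.

**Theorem 6.** Let $\Omega=B(0,1/2)$, $f=0$, $\omega=\gamma=0$ and $S(x)=a-|x|^2$ with $0<a<1/8$. There are $c,C,\Lambda>0$, independent of $a$, such that:

1° every thickness which is continuous or belongs to $H^1(\Omega)$ has $\Sigma(e)\geqslant c$;

2° some $e\in U_{ad}(\Lambda)$ has $\Sigma(e)\leqslant Ca$.

In particular, if $Ca\leqslant\sigma_R<c$, then $(\mathcal P)$ has a solution, although no Lipschitz thickness is feasible, whatever its slope.

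**Proof.** Choose $c$ so that $|\kappa|<c$ forces both eigenvalues of $\kappa$ to exceed $-1$. If $\Sigma(e)<c$, then $u(e)-S$ is non-negative and strictly convex, so it vanishes at one point at most. Since $u(e)(0)\geqslant a>0$, the reaction is not zero. It is therefore a point force, and Lemma 7 gives 1°.

Take $v\in C_0^\infty(\Omega)$ with $v\geqslant0$ and $v=1$ where $|x|^2\leqslant1/8$. Then $av\in\mathcal K(e)$, so $\|u(e)\|_V\leqslant Ca$ for every thickness $e\geqslant e_{\min}$. The contact sets lie in a compact set independent of $a$, whence $\mu(e)(\Omega)\leqslant Ca$. Estimate (4.2) gives 2°, and Theorem 5 gives the last assertion. ∎
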